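# A Sharp Computational Threshold for Growing Unweighted Noisy Consensus Networks with Time-Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghaedsharaf, Siami, Somarakis and Motee proposed two greedy algorithms that lower the squared $\mathcal H_2$-norm of a time-delay consensus network by adding links from a prescribed candidate set. We determine how well this problem can be approximated when all links have unit weight, the output is the deviation from average, and the delay $\tau$ is fixed. If $\tau\ge\pi/9$, an optimal design can be found with polynomially many evaluations of the performance. If $0<\tau<\pi/9$, the optimum on $n$ nodes is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even when the initial network is a tree and the number of new links is unlimited. The exponent is best possible, because adding no link is within a factor $n/\tau$ of optimal. For the same small delays, and without any complexity assumption, we construct instances with optimum at most $n^{1+\varepsilon}$ on which both greedy algorithms end at $\Omega(n^2)$, the randomized one in expectation.

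## I. INTRODUCTION

*The goal of this paper* is to find the best guarantee that an efficient algorithm can offer when it adds feedback loops to a noisy consensus network with time-delay.

*Literature Review:* The stability condition for consensus with uniform delay is due to Olfati-Saber and Murray [2]. Hunt, Korniss and Szymanski [3] showed that delay limits the attainable steady-state variance. Ghaedsharaf, Siami, Somarakis and Motee [1] posed the problem of minimizing this variance by adding at most $k$ links from a candidate set while preserving stability. Their algorithms, Simple Greedy and Random Greedy, are nearly optimal on the generic graphs in their simulations, but come with no worst-case guarantee. A different topology problem, in which the delay grows with the number of links, is studied in [4].

Without delay, the variance is proportional to the total effective resistance. Minimizing it exactly by adding $k$ links is NP-hard [5], as is maximizing algebraic connectivity [6]. Recent preprints give unbounded cost ratios for the delay-free greedy algorithm [7] and approximation algorithms that exceed the budget [8]. These results all depend on the budget, since without delay and budget it is optimal to add every candidate. We know of no earlier inapproximability result for the problem of [1].

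Our contributions concern a fixed delay, a prescribed candidate set, and the deviation-from-average output. In (i)–(iii), all weights equal one.

(i) For $\tau\ge\pi/9$, the problem is solved exactly by testing all sets of at most three candidates (Section IV).

(ii) For every $0<\tau<\pi/9$, it is NP-hard to approximate within $n^{1-\varepsilon}$, even with no budget (Sections V and VI). Adding no link achieves the ratio $n/\tau$ (Section III).

(iii) For every $0<\tau<\pi/9$, both algorithms of [1] can lose a factor $n^{1-\varepsilon}$, unconditionally (Section VII).

(iv) If two different weights are allowed, then for every $\tau>0$ and every fixed $q$, the factor $2^{n^q}$ is NP-hard to achieve (Section VI).

The proof of (ii) has two main steps. First, we build, for every delay below $\pi/9$, a unit-weight switch in which one link excludes each of two mutually compatible links. Second, we arrange copies of a hard instance at many scales along a path, so that partial solutions leave a large resistance.

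## II. PRELIMINARIES AND DEFINITIONS

### A. Basic Definitions

Coupling graphs are simple and undirected, and have unit weights unless stated otherwise. A connected graph $G$ on $n\ge2$ nodes has Laplacian $L$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n=\lambda_{\max}$. We write $G+S$ for $G$ with the links of $S$ added.

Adding a link decreases no eigenvalue, and passing to a subgraph does not increase $\lambda_{\max}$. The sum of all pairwise effective resistances equals $n\sum_{i\ge2}\lambda_i^{-1}$, and resistance is at most distance. Hence

$$A(G):=\sum_{i=2}^n\frac1{\lambda_i}\le\frac{n-1}{2}\operatorname{diam}(G).\tag{1}$$

### B. Network Model and Performance Measure

The network is

$$\dot x(t)=-Lx(t-\tau)+\xi(t),\qquad y(t)=\big(I-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}\big)x(t),$$

where $\xi$ is standard white noise and $\tau>0$. Put $\Lambda=\pi/(2\tau)$. Following [2], we call $G$ *stable* if it is connected and $\lambda_{\max}<\Lambda$. For stable $G$, [1, Theorem III.1] gives

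$$\rho(G):=\lim_{t\to\infty}\mathbb E\,\|y(t)\|^2=\sum_{i=2}^n\frac{\cos(\lambda_i\tau)}{2\lambda_i\,(1-\sin(\lambda_i\tau))}.\tag{2}$$

The delay $\tau=\pi/9$ corresponds to $\Lambda=9/2$.

### C. Problem Statement

An instance of $\mathrm{GROW}(\tau)$ consists of a stable graph $G$, a set $\mathcal E_c$ of candidate links absent from $G$, and a budget $k$. The task is to minimize $\rho(G+S)$ over all $S\subseteq\mathcal E_c$ such that $|S|\le k$ and $G+S$ is stable. This is the problem of [1, Section V] with unit weights.

We write $\rho^*$ for the minimum. An $\alpha$-*approximation* returns a feasible $S$ with $\rho(G+S)\le\alpha\rho^*$. The delay is not part of the input, and implied constants may depend on it.

## III. PROPERTIES OF THE PERFORMANCE MEASURE

For stable $G$, let $B(G)=\sum_{i\ge2}(\Lambda-\lambda_i)^{-1}$. The following lemma is a coarse form of the rational approximation in [1].

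**Lemma III.1.** *Every stable graph, weighted or not, satisfies*

$$\tfrac12(A+B)\le\rho\le\tfrac2\pi(A+B).$$

*Proof.* Let $z=\tau(\Lambda-\lambda)/2\in(0,\pi/4)$. The summand of (2) is

$$\frac{\cot z}{2\lambda}=\frac2\pi\,z\cot z\,\Big(\frac1\lambda+\frac1{\Lambda-\lambda}\Big),$$

and $\pi/4\le z\cot z\le1$. ∎

**Theorem III.2.** *For every $\tau>0$, the empty set is an $(n/\tau)$-approximation for $\mathrm{GROW}(\tau)$.*

*Proof.* Let $G^*$ be optimal. Then $B(G)\le B(G^*)$ and $A(G^*)\ge(n-1)/\Lambda$. By (1), $A(G)\le\frac{\Lambda n}2A(G^*)$. Stability implies $\Lambda>2$, so Lemma III.1 gives

$$\rho(G)\le\frac2\pi\cdot\frac{\Lambda n}2\,\big(A(G^*)+B(G^*)\big)\le\frac n\tau\,\rho^*.\qquad∎$$

## IV. GROWING NETWORKS WITH LARGE TIME-DELAY

**Theorem IV.1.** *If $\tau\ge\pi/9$, every feasible set has at most three links. Hence $\mathrm{GROW}(\tau)$ is solved exactly with $O(1+|\mathcal E_c|^3)$ stability tests and evaluations of (2).*

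*Proof.* The initial graph has at least $n-1$ links. A stable graph has $\lambda_{\max}<9/2$, so it has at most $n+2$ links by Lemma A.1 in the Appendix. ∎

**Remark IV.2.** The same enumeration solves the sparsification problem of [1] for unit weights and $\tau\ge\pi/9$. It also applies to any other output matrix.

## V. CONFLICTING FEEDBACK LOOPS UNDER SMALL TIME-DELAY

In this section $0<\tau<\pi/9$, so $\Lambda>9/2$.

### A. Modules and Wires

A *module* is a graph $X$, possibly disconnected, with a list of *terminals* in which each node appears at most three times. Let $X[r]$ be obtained by attaching a new path of $r$ links at each terminal, and put

$$\mu(X)=\sup_r\lambda_{\max}(X[r]).$$

A *junction* is a module with one node.

An *assembly* is formed from disjoint modules by pairing all terminals, with paired terminals in different modules, and joining each pair by a new path of $\ell$ links, called a *wire*. An assembly contains $X[\ell-1]$ for each of its modules $X$. An upper bound on its spectrum follows from the IMS localization formula [9].

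**Lemma V.1.** *An assembly satisfies $\lambda_{\max}\le\max_X\mu(X)+4/\ell^2$.*

*Proof.* Let $\chi_X$ equal $1$ on $X$, equal $\cos(\pi i/2\ell)$ at the $i$th node of each wire leaving $X$, and vanish elsewhere. Then $\sum_X\chi_X^2=1$. Expanding link by link gives

$$\sum_X(\chi_Xx)^{\mathsf T}L(\chi_Xx)=x^{\mathsf T}Lx+\sum_{\text{links }uv}x_ux_v\sum_X\big(\chi_X(u)-\chi_X(v)\big)^2.$$

The innermost sum vanishes off the wires and is at most $(\pi/2\ell)^2$ on them. Each node meets at most three wire links, so the last term has absolute value at most $\frac32(\pi/2\ell)^2\|x\|^2\le4\|x\|^2/\ell^2$.

Each term on the left is a value of the Laplacian form of $X[\ell]$, and is therefore at most $\mu(X)\|\chi_Xx\|^2$. Summing proves the claim. ∎

Write $\Lambda=(\theta+1)^2/\theta$ with $\theta>1$. The assumption $\Lambda>9/2$ means exactly that $\theta>2$. Put

$$\kappa=1+\frac1\theta,\qquad \phi(\sigma)=\frac{\sigma}{\kappa\sigma-1}\quad(\sigma>1/\kappa).$$

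The function $\phi$ is strictly decreasing, with $\phi(1)=\theta$ and $\phi(\theta)=1$. Since $1/\sigma+1/\phi(\sigma)=\kappa$, we have

$$\sigma+\phi(\sigma)\ge4/\kappa.\tag{3}$$

Let $p_0=0$ and $p_{r+1}=\phi(\theta+1-p_r)$. This recursion is given by an increasing map with fixed points $1$ and $\theta$, so $p_r$ increases strictly to $1$.

In a module that is a rooted tree, define the *slack* of each node recursively by

$$\sigma(v)=\theta+1-\nu(v)-\sum_{u\text{ child of }v}\phi(\sigma(u)),$$

where $\nu(v)$ is the number of terminals at $v$. The *load* of the tree is $\phi$ of its root slack. For example, a path of $r$ nodes with no terminals, rooted at an end, has load $p_r$. The next lemma is the usual leaf elimination [10].

**Lemma V.2.** *Let $T$ be a rooted tree module whose non-root nodes have slack greater than $1/\kappa$. If the root slack is positive, then $\mu(T)<\Lambda$. If it is negative, then $\mu(T)>\Lambda$.*

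*Proof.* First suppose there are no terminals. Gaussian elimination of $\Lambda I-L$ from the leaves has pivot $\kappa\sigma(v)-1$ at a non-root node and $\kappa\sigma(v)$ at the root. This follows by induction from $\Lambda=\kappa(\theta+1)$ and $1+(\kappa\sigma-1)^{-1}=\kappa\phi(\sigma)$.

Apply this to the graph $T[r]$. Each attached path has positive pivots and load $p_r\to1$. For large $r$, all non-root pivots are therefore positive, and the root pivot has the sign of the root slack of $T$. A negative sign gives $\lambda_{\max}(T[r])>\Lambda$.

A positive sign gives $\mu(T)\le\Lambda$, because $\lambda_{\max}(T[r])$ is nondecreasing in $r$. The hypotheses persist when $\theta$, and hence $\Lambda$, is slightly decreased. Thus $\mu(T)<\Lambda$. ∎

A junction has slack at least $\theta-2>0$, so it satisfies $\mu<\Lambda$.

### B. A Switch for Every Delay Below the Threshold

We grow a tree one stage at a time until its load enters a prescribed interval. Shearer [11] used a construction of this kind to approach prescribed adjacency eigenvalues.

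**Lemma V.3.** *There is a module $X$ consisting of four trees, each containing a terminal, with roots $v,u_0,u_1,u_2$, such that*

$$\mu(X+vu_0)<\Lambda,\qquad\mu(X+vu_1+vu_2)<\Lambda,$$

$$\mu(X+vu_0+vu_i)>\Lambda\quad(i=1,2).$$

*Proof.* A *post* is a root with one terminal and $j\ge0$ leaves. Its slack is $\theta-jp_1$. Since $0<p_1<1$,

$$\text{for every }h<\theta,\text{ some post has slack in }(h,h+1).\tag{4}$$

Choose a post with slack $s\in(2,3)$. As $s\le\theta$, we have $4/s=3/s+1/s>\kappa$. Thus $\delta:=4/\kappa-s$ is positive.

Let $T_0$ be a path of $r\ge1$ nodes without terminals. Its load is $h_0=p_r<s-1$. Form $T_{i+1}$ by attaching $T_i$ as an additional child of the root of a new copy of the chosen post. As long as the load $h_i$ of $T_i$ is less than $s-1$, the new root has slack $s-h_i>1$, and (3) gives

$$h_i+\delta\le h_{i+1}=\phi(s-h_i)<\theta.$$

There is therefore a first index $i\ge1$ with $h_i\ge s-1$, and it is bounded independently of $r$. For each $i$, at most one $r$ gives equality, because $\phi$ is injective and the $p_r$ are distinct. Avoiding these finitely many values of $r$, we obtain a tree $T$ with load $h\in(s-1,\theta)$. It contains a terminal, and all its slacks exceed $1$.

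There is a post whose slack $s'$ satisfies

$$\max\{2,h\}<s'<h+1.$$

Indeed, take $s'=s$ if $h\le2$, and use (4) otherwise.

Let $v$ be the root of this post and $u_0$ the root of $T$. Let $u_1,u_2$ be single nodes with one terminal each, so that each has load $1$. The slack at $v$ is:

- $s'-h>0$ after adding $vu_0$;
- $s'-2>0$ after adding $vu_1$ and $vu_2$;
- $s'-h-1<0$ after adding $vu_0$ and one of the other two links.

Components not joined to $v$ have positive root slack. Lemma V.2 completes the proof. ∎

### C. Realizing Systems of Switches

A *switch system* has sites $0,1,\dots,P$ and a finite family of switches. Each switch has an owner site and a nonempty set of *chords* from the owner to other sites. At most one of these chords is *heavy*, and the others, at most two, are *light*. A set of chords is *admissible* if it never contains both the heavy chord and a light chord of the same switch. Let $\deg(p)$ be the number of chords at site $p$.

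**Theorem V.4.** *There is a constant $\gamma=\gamma(\tau)$ such that any switch system can be converted in polynomial time into a tree $G$, with one candidate link for each chord, having the following properties.*

*(a) The nodes are partitioned into connected clusters $V_0,\dots,V_P$ with $1\le|V_p|\le\gamma(1+\deg(p))$. Exactly one link joins each pair of consecutive clusters, and $G$ has no other links between clusters. The candidate for a chord $pq$ joins $V_p$ to $V_q$.*

*(b) If $S$ is admissible, then $\lambda_{\max}(G+S)\le\Lambda-1/\gamma$. Otherwise $G+S$ is unstable.*

*Proof.* Give each site a junction, called its *anchor*. Join consecutive anchors by wires, which form the *backbone*.

For each switch, take a copy of $X$ from Lemma V.3. The link $vu_0$ represents its heavy chord, and $vu_1,vu_2$ represent its light chords. Assign the component of $v$ to the owner, and the component of $u_i$ to the other end of the corresponding chord. If that chord is absent, assign the component to the owner and omit the candidate.

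If $j$ components are assigned to site $p$, hang a chain of $j$ junctions from its anchor by wires. Wire each of these junctions to one terminal of a different assigned component. Wire every remaining terminal to a new one-terminal junction. The result is a tree.

Let $V_p$ consist of anchor $p$, everything hanging from it, and the interior of the backbone wire to its left. Since $j\le4\deg(p)$, property (a) holds for any fixed wire length $\ell$.

Each $G+S$ is an assembly of junctions and copies of $X$ with some links added. There are finitely many module types. For a sufficiently large constant $\ell$, Lemmas V.1 and V.3 give a uniform stability margin for admissible $S$. For inadmissible $S$, the graph contains some $(X+vu_0+vu_i)[\ell-1]$, whose largest eigenvalue exceeds $\Lambda$ when $\ell$ is large. ∎

## VI. HARD LIMITS ON EFFICIENT DESIGN

### A. Encoding Satisfiability

Connecting two sites by an admissible set is a path problem with forbidden transitions, a class whose complexity was classified by Szeider [12]. The reduction below is in the style of [12] and [13]. We include it because we need the stronger conclusion in the satisfiable case.

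**Lemma VI.1.** *A 3-SAT formula can be converted in polynomial time into a switch system on sites $0,\dots,m$, with at most $3m$ chords, such that:*

*(a) if the formula is satisfiable, some admissible set connects all sites;*

*(b) if some admissible set connects $0$ to $m$, the formula is satisfiable.*

*Proof.* Let there be $N$ variables and $Q$ clauses. By adding tautologies, assume that every literal occurs. Take sites $z_0,\dots,z_{N+Q}$ and one site for each occurrence of a literal. Number them so that $z_0$ is first and $z_{N+Q}$ is last.

Each occurrence owns a switch. If it lies in clause $j$, its light chords go to $z_{N+j-1}$ and $z_{N+j}$. Order the occurrences of each literal of variable $i$. The heavy chord of the first goes to $z_{i-1}$, and that of each later one goes to its predecessor.

For $1\le i\le N$, the site $z_i$ owns a switch with a heavy chord to the last positive occurrence of variable $i$ and a light chord to the last negative one. Each literal thus has a *track* from $z_{i-1}$ to $z_i$.

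Given a satisfying assignment, select the tracks of the false literals and both light chords of every occurrence of a true literal. This proves (a).

For (b), follow a simple path from $z_0$ to $z_{N+Q}$ in an admissible set. When it enters an occurrence by that occurrence's heavy chord, it must continue along the track, because the light chords are unavailable. When it reaches $z_i$ along one track, the last chord of the other track is unavailable. The path therefore traverses one track for each variable in turn and arrives at $z_N$. Declare the literals of these tracks false.

Afterwards, it leaves each $z_{N+j}$ by a light chord of some occurrence. The heavy chord of that occurrence is absent, so its literal is true. The path cannot now move forward along the track, since this would force it back to a visited site $z_i$. It must use the other light chord. To reach $z_{N+Q}$, it thus crosses every clause through a true literal. ∎

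### B. Amplifying the Gap

Continue to assume $0<\tau<\pi/9$. Take a switch system on $0,\dots,m$ with at most $3m$ chords, and call it the *pattern*. Choose $d\ge2$ and a positive multiple $K$ of $3$, and put

$$b=Km,\qquad P=b^d.$$

For $1\le j\le d-1$, divide $[0,P]$ into consecutive *blocks of level $j$*, each of length $mb^j$. In every such block, place a copy of the pattern on the $m+1$ multiples of $b^j$, in order. There are $K$ blocks of the top level $d-1$. For $j\ge2$, there are $K$ blocks of level $j-1$ between consecutive multiples of $b^j$.

Apply Theorem V.4 to this system, and set $k=|\mathcal E_c|$. There are at most $6P/b$ chords, and at most $6dm$ at any site. Hence $n=\Theta(P)$, and each cluster has $O(dm)$ nodes.

We use the following test-vector bound. Let $S$ be admissible. Suppose a function $g$ on the sites equals $0$ on $[0,P/3]$, equals $1$ on $[2P/3,P]$, and agrees at the two ends of every chord in $S$. Give each node of $V_p$ the value $g(p)$. This vector has squared distance at least $P/6$ from the constant vectors. Since $\rho\ge1/(2\lambda_2)$,

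$$\rho(G+S)\ge\frac{P}{12\sum_{p=1}^P\big(g(p)-g(p-1)\big)^2}.\tag{5}$$

**Lemma VI.2.** *(a) If some admissible set connects all sites of the pattern, then $\rho^*=O(d^2b^2P)$.*

*(b) Let $S$ be admissible. If in no copy of the pattern do the selected chords of that copy connect its first and last sites, then $\rho(G+S)\ge K^{2d}/108$.*

*Proof.* (a) Use the connecting set in every copy. Each site reaches a multiple of $b$ in fewer than $b$ backbone steps. For $1\le j\le d-1$, any two multiples of $b^j$ in an interval $[ib^{j+1},(i+1)b^{j+1}]$ are joined by at most $Km=b$ chords.

Every site therefore reaches $0$ in at most $db$ moves, so the graph has diameter $O(d^2bm)$. Theorem V.4 gives $B\le\gamma n$. Now apply (1) and Lemma III.1.

(b) Define $g$ on the two outer thirds as required for (5). Let it increase by $3/K$ between the ends of each of the $K/3$ top-level blocks in the middle third.

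Suppose $g$ has been defined at the ends of a level-$j$ block, with difference at most $3K^{j-d}$ in absolute value. In that block's copy of the pattern, give the left value to the sites connected to the left end by the copy's selected chords. Give the right value to all other sites of the copy. By hypothesis, this is consistent at the right end.

If $j\ge2$, interpolate linearly at the ends of the $K$ lower-level blocks between consecutive sites of the copy, and repeat. If $j=1$, interpolate linearly over the $b\ge K$ intervening steps.

Every selected chord now joins equal values, and consecutive sites differ by at most $3K^{-d}$. The sum in (5) is at most $9PK^{-2d}$, which proves the bound. ∎

### C. Inapproximability

**Theorem VI.3.** *Fix $0<\tau<\pi/9$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $n^{1-\varepsilon}$-approximation for $\mathrm{GROW}(\tau)$. This holds even when $G$ is a tree, $k=|\mathcal E_c|$, and every feasible design has $\lambda_{\max}\le\Lambda-1/\gamma(\tau)$.*

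*Proof.* Use the pattern of Lemma VI.1. Fix an integer $d>4/\varepsilon$, and take $K=3m^d$. The resulting instance has polynomial size.

Since $m^d\le b$, we have $K^d=P/m^d\ge P/b$. The lower bound in Lemma VI.2(b), divided by the upper bound in Lemma VI.2(a), is therefore

$$\Omega\big(P/(d^2b^4)\big)=\Omega\big(n^{1-4/d}/d^2\big).$$

This exceeds $n^{1-\varepsilon}$ for all sufficiently large formulas.

If the formula is satisfiable, an $n^{1-\varepsilon}$-approximation must consequently return an admissible set that connects the ends of some copy of the pattern. If it is unsatisfiable, no admissible set does so. Checking connectivity in each copy decides 3-SAT. ∎

**Remark VI.4.** The reduction never evaluates (2), and the switch is a fixed finite graph, so $\tau$ need not be rational. A polynomial-time randomized algorithm attaining the same ratio with probability at least $1/2$ would imply $\mathrm{NP}=\mathrm{RP}$.

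The formulation in [1] also permits weights. In that setting, no analogue of Theorem III.2 is possible.

**Theorem VI.5.** *Fix any $\tau>0$ and any integer $q\ge1$. With rational weights given in binary, the growing problem has no polynomial-time $2^{n^q}$-approximation unless $\mathrm P=\mathrm{NP}$. Two distinct weights per instance suffice.*

*Proof.* Formula (2) gives $\rho(wL;\tau)=w^{-1}\rho(L;w\tau)$. Scaling all weights by a fixed rational number, we may assume $\tau<\pi/9$.

Apply Theorem V.4 directly to the system of Lemma VI.1, with $k=|\mathcal E_c|$. Give the $m$ links between consecutive clusters the weight $\eta=2^{-n^q-n}$. Property (b) of that theorem persists, because lowering weights does not raise $\lambda_{\max}$ and the unstable subgraphs avoid the backbone.

If the formula is satisfiable, some feasible design is connected by its unit-weight links alone. Thus $\rho^*=O(n^2)$.

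If a feasible set does not connect sites $0$ and $m$, take the indicator vector of the clusters that it connects to site $0$. Its Laplacian form is at most $m\eta$, and its squared distance from the constants is at least $1/2$. Hence $\rho\ge1/(4m\eta)$.

The ratio of these bounds exceeds $2^{n^q}$ for large $n$, and we conclude as in Theorem VI.3. ∎

## VII. WORST-CASE EXAMPLES FOR THE GREEDY ALGORITHMS

The algorithms of [1] measure the *gain* of a link by the decrease it causes in

$$\tilde\rho=\tfrac12A+\tfrac2\pi B+\tfrac12c_1\tau^2\operatorname{Tr}L+\text{const},\qquad c_1=-0.01.$$

Simple Greedy repeatedly adds a stability-preserving candidate of largest gain, and stops after $k$ links or when no gain is positive. Random Greedy pads the candidates with zero-weight dummies. In each of $k$ rounds, it chooses uniformly among $k$ stability-preserving candidates of largest total gain.

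**Theorem VII.1.** *Fix $0<\tau<\pi/9$ and $\varepsilon>0$. There are a constant $c>0$ and arbitrarily large instances of $\mathrm{GROW}(\tau)$, with $k=|\mathcal E_c|$ and $\rho^*\le n^{1+\varepsilon}$, on which Simple Greedy ends with $\rho\ge cn^2$ and Random Greedy ends with $\mathbb E\rho\ge cn^2$.*

*Proof.* Take $m=3$ and a pattern with two switches. Site $1$ owns a light chord to $0$ and a heavy chord to $3$. Site $2$ owns light chords to $1$ and $3$. The three light chords are admissible and connect the pattern.

Apply the construction of Section VI-B with a fixed $d>\max\{2,2/\varepsilon\}$, and let $K\to\infty$. Implied constants may now depend on $d$. Lemma VI.2(a) gives $\rho^*=O(n^{1+2/d})$.

Call a step $[p-1,p]$ *bare* if no selected chord spans it. Suppose $U\ge1$ steps in the middle third are bare. Letting $g$ increase by $1/U$ at each of them, (5) gives

$$\rho\ge PU/12.\tag{6}$$

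This is also trivially true when $U=0$.

*Random Greedy.* At most $2d$ chords span a given step. In each round, the conditional probability of choosing one of them is at most $2d/k$. Once $k\ge4d$, the step stays bare with probability at least $(1-2d/k)^k\ge e^{-4d}$. Thus $\mathbb EU\ge e^{-4d}P/3$, and (6) proves the claim.

*Simple Greedy.* Call a block in the middle third *exposed* if no chord of a higher level spanning it is ever selected. We claim that the first chord selected inside an exposed block $J$, if there is one, is the heavy chord of $J$ itself.

Just before that selection, all backbone links in $J$ are bridges. Let $n_-$ and $n_+$ count the nodes in clusters strictly to the left and right of $J$. Both are $\Theta(n)$, while the clusters of $J$ contain $O(n/K)$ nodes.

Consider a chord $pq$ in $J$ with $p<q$, and put $r=\ell(q-p)\ge K$. Send a unit current between the ends of its candidate link, and let $\psi$ be the potential with mean zero. The drop between anchors $p$ and $q$ is $r$. Each end of the candidate is within $O(1)$ links of its anchor, so the effective resistance is $R=r+O(1)$.

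By the maximum principle, potentials to the left of $J$ are within $O(1)$ of that of anchor $p$. Those to the right are within $O(1)$ of that of anchor $q$. All potential differences are at most $R$. Hence

$$\|\psi\|^2=\frac1n\sum_{\{u,v\}}(\psi_u-\psi_v)^2=(1+o(1))\,\frac{n_-n_+}{n}\,r^2.$$

By the Sherman–Morrison formula, adding the link lowers $A$ by $\|\psi\|^2/(1+R)$. It raises the eigenvalues by a total of $2$, and they stay at most $\Lambda-1/\gamma$. The remaining terms of $\tilde\rho$ therefore change by $O(1)$. The gain is

$$(1+o(1))\,\frac{n_-n_+}{2n}\,r,$$

uniformly in the block and the chord. The heavy chord of $J$ is still available, and it is at least twice as long as every other chord in $J$. This proves the claim for large $K$.

Consequently, the light chord over the first third of an exposed block is never selected. The blocks of the next lower level in that third are therefore exposed. If the level is $1$, the steps in that third are bare. All top-level blocks in the middle third are exposed, so $U\ge3^{-d}P$. Inequality (6) completes the proof. ∎

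**Remark VII.2.** Using the exact measure $\rho$ in place of $\tilde\rho$ does not help. The summand of (2) minus $1/(2\lambda)$ is Lipschitz on $(0,\Lambda-1/\gamma]$, so the gain estimate is unchanged. Simple Greedy fails because of the conflicts that delay creates, whereas the bound for Random Greedy uses only its sampling rule.

## VIII. DISCUSSION AND CONCLUSION

For unit weights, the growing problem of [1] changes character at $\tau=\pi/9$. At and above this delay, it is solved by a polynomial enumeration. Below it, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a better approximation exponent than leaving the network unchanged. If all links have a common weight $w$, the threshold is $w\tau=\pi/9$. The hardness does not rely on a budget or on a vanishing stability margin.

The lower bounds use prescribed candidate sets, as the formulation of [1] allows. They do not cover the special case in which every absent link is a unit-weight candidate, and they are consistent with the good behavior that [1] observed on generic graphs. That special case, and the approximability of sparsification for $\tau<\pi/9$, are not settled here.

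## APPENDIX

The value $9/2$ is a known boundary in spectral graph theory. Woo and Neumaier [14] described the graphs with adjacency spectral radius at most $\sqrt{9/2}$, and Wang, Belardo and Huang [15] studied the Laplacian counterpart; see also [16]. We need only a count of links, which we prove directly without claiming priority for it. The graph $K_4$ attains the bound.

**Lemma A.1.** *A connected graph with $\lambda_{\max}<9/2$ has at most $n+2$ links.*

*Proof.* Suppose it has at least $n+3$ links. All degrees are at most $3$, since $\lambda_{\max}(K_{1,4})=5$. After repeatedly deleting leaves, all degrees are $2$ or $3$, and at least six nodes have degree $3$.

Call these nodes *forks*. Call the paths between forks through nodes of degree $2$ *threads*; a *unit* thread has length one. Forks and threads form a connected cubic multigraph, possibly with loops. Adjacency below refers to this multigraph.

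Assign values to the forks. Extend them along each thread of length $l$ in the form $x_i=\alpha(-\frac12)^i+\beta(-\frac12)^{l-i}$, so that $x_{i-1}+\frac52x_i+x_{i+1}=0$ in its interior. In $x^{\mathsf T}(\frac92I-L)x$, divide the diagonal coefficient $\frac32$ of each fork equally among its three thread ends. A thread then contributes

$$x_0\big(\tfrac12x_0+x_1\big)+x_l\big(\tfrac12x_l+x_{l-1}\big)=\tfrac32E_l(x_0,x_l),$$

where

$$E_l(x,y)=\frac{u^2(x^2+y^2)-2uxy}{1-u^2},\qquad u=(-\tfrac12)^l.$$

The sum of $E$ over all threads is therefore positive for every nonzero assignment. Direct calculation gives three facts.

- **(E1)** $E_l(x,ux)=-(ux)^2$.
- **(E2)** $E_l(x,y)\le\frac13(x^2+y^2)$, unless $l=1$ and $xy>0$.
- **(E3)** Let $x,y\in\{\pm1\}$. If $xy=(-1)^l$, call the thread *satisfied*; then $E_l=-2/(2^l+1)$. Otherwise $E_l=2/(2^l-1)$. With end values $\pm1$, a satisfied thread and any strictly longer thread together contribute at most $0$.

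Suppose a fork $c$ has threads to $a$ and $b$, where $x_a,x_b\in\{\pm1\}$. Call $c$ *balanced* if these threads have equal length. We can choose $x_c$ so that they contribute:

- at most $0$ if $c$ is unbalanced, by satisfying the shorter thread;
- $-2$ if $c$ is balanced and $x_a=x_b$, by taking $x_c=x_a/u$;
- at most $\frac23$ in any case, by taking $x_c=0$.

Call a set $W$ of forks *critical* if some nonzero assignment on $W$ makes the sum of $E$ over the threads inside $W$ nonpositive. Suppose the threads leaving such a set have distinct outer ends. For each leaving thread $vw$, put $x_w=ux_v$, and give all remaining forks the value $0$. Then:

**(∗)** *Two of the outer ends are joined by a unit thread and have values with positive product.*

Otherwise, (E1) and (E2) would bound the total by $\sum_w(-1+\frac23)x_w^2\le0$. We now use (∗) repeatedly.

*Step 1: If a fork has three distinct neighbors, two of them are joined by a unit thread.* Apply (∗) to the fork alone.

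*Step 2: No triangle of unit threads has three distinct outer neighbors.* The triangle contributes $\frac23(x_1+x_2+x_3)^2$. Two of its leaving threads, say the first two, have lengths of equal parity. The assignment $(1,-1,0)$ contradicts (∗).

*Step 3: If exactly two threads $aa'$ and $bb'$ leave a critical set $W$, with $a\ne b$ in $W$ and $a'\ne b'$, then two threads join $a'$ and $b'$.* By (∗), one unit thread joins them. If there is no second thread, $a'$ has a third neighbor $z\notin W\cup\{a',b'\}$. Step 1 at $a'$ shows that $b'z$ is a unit thread. Step 1 at $b'$ then shows the same for $a'z$. The triangle $a'b'z$ has outer neighbors $a$, $b$, and a fork outside $W$, contradicting Step 2.

*Step 4: No two distinct forks are joined by two threads.* Suppose $a,b$ are. By (E3), $\{a,b\}$ is critical. There is no third thread between them, since there are at least six forks. If their outer neighbors differ, Step 3 produces a component with four forks, which is impossible.

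They therefore have a common neighbor $c$. By Step 1 at $c$, one thread $ab$ is a unit thread. The other has length $l\ge2$, since the original graph is simple. The set $\{a,b,c\}$ is critical in each of the following cases.

- If $c$ is unbalanced, take $x_a=-x_b=1$ and use (E3).
- If $c$ is balanced and $l$ is even, take $x_a=x_b=1$. The sum is less than $2-2=0$.
- If $c$ is balanced and $l$ is odd, take $x_a=-x_b=1$. The sum is less than $-\frac23+\frac23=0$.

Only one thread leaves this set, contradicting (∗).

*Step 5: No two triangles share a thread.* Suppose $abc$ and $abd$ do. The forks $c,d$ are not adjacent, since there are at least six forks. Step 1 at $c$ makes $ab$ a unit thread. The outer neighbors of $c$ and $d$ differ, because a common one would violate Step 1.

If $c$ and $d$ are both unbalanced, take $x_a=-x_b=1$, giving a sum at most $-\frac23$. Otherwise take $x_a=x_b=1$, giving a sum at most $2-2=0$. Thus $\{a,b,c,d\}$ is critical, and Step 3 contradicts Step 4.

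Finally, some fork has no loop, since otherwise the connected multigraph would have only two forks. By Steps 4 and 1, this fork lies in a triangle. By Step 5, the triangle has distinct outer neighbors, and none of its forks lies in another triangle. Step 1 then makes all three sides unit threads, contradicting Step 2. ∎
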